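\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\gauss}{\mathsf N}
\newcommand{\eamp}{\epsilon_{\rm AMP}}
\newcommand{\F}{{\rm F}}
\newcommand{\op}{{\rm op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sign}{sign}
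\DeclareMathOperator{\spn}{span}

\title{Over-parametrization and the hard phase:\\
Message passing is the exact limit of benign loss landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labels are produced by a committee machine, there is a range of sample sizes in which good generalization is possible but approximate message passing (AMP) does not achieve it. Aubin et al.\ asked how this hard phase relates to the loss landscape of larger student networks, and conjectured that over-parametrization does not improve on AMP. We prove the landscape form of this conjecture, together with its converse: the AMP error is exactly the smallest error that a student can guarantee at all of its local minima. For every student with a smooth loss, a first layer of any sublinear width and any number of parameters above it, the regularized empirical risk has a basin of extensive depth in which no point generalizes better than AMP. The Gibbs measure has such a trap at every temperature. Conversely, a student with finitely many additional neurons attains the AMP error with a strongly convex risk. The results hold for general Gaussian teachers with a fixed number of hidden units. The proof hides in the data an undetectable decoy that imitates, to second order, the part of the teacher that AMP has missed.
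\end{abstract}

\section{Introduction}
A common explanation for the success of neural networks is that over-parametrization simplifies the loss landscape. Bad local minima that exist when the network is just large enough become rare or disappear when neurons are added \cite{SS,SYS}, and sufficiently wide networks have no spurious valleys \cite{VBB}. This suggests that a hard learning problem might be made easy by a good choice of architecture and loss.

Statistical physics describes hardness in different terms. In the teacher-student scenario with $m$ samples in dimension $n$ and $m/n\to\alpha$, a low-dimensional recursion called state evolution gives the error of approximate message passing (AMP). Aubin, Maillard, Barbier, Krzakala, Macris and Zdeborov\'a \cite{Aubin} worked this out for two-layer teachers. They found a wide \emph{hard phase}, where AMP is far from the Bayes-optimal error. They stated without proof that spurious local minima must be present in this phase. They also asked how the simplicity of the landscape of a larger student is related to the error it can reach, and conjectured that over-parametrization brings no improvement over AMP.

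State evolution makes no reference to the student's architecture or loss. The landscape of a general student may be glassy, and we have no formula for its free energy. We show that state evolution nevertheless constrains all these landscapes, and that the constraint is tight.

\section{Summary of contributions and related works}
Our running example is the committee machine with $K$ hidden units,
\begin{equation}\label{eq:com}
y_\mu=\sign\Big[\sum_{l=1}^K\sign\Big(\sum_{i=1}^nX_{\mu i}W^*_{il}\Big)\Big],
\end{equation}
with Gaussian inputs and weights. The student has $M=o(n)$ units in its first layer, followed by arbitrary layers that depend smoothly on their input. It is trained with a smooth loss and with weight decay towards an arbitrarily small random initialization.

Our first contribution is to show that every such student has a trap (Theorem~\ref{thm:trap}). There is a slab in weight space, containing the initialization, in which no network generalizes better than AMP. At the boundary of the slab the total loss exceeds its minimum over the slab by an amount of order $n$. Our second contribution is a student whose risk is strongly convex and whose minimizer matches AMP (Theorem~\ref{thm:convex}). With the usual convention on infinitesimal side information, the two results give
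\begin{equation}\label{eq:minmax}
\eamp=\inf_{\text{students}}\ \ \sup_{\text{local minima}}\ \big(\text{generalization error}\big)
\end{equation}
as $n\to\infty$. Over-parametrization can thus remove every bad minimum down to the AMP error, and no further. For the committee machine with $K\log K\ll\alpha\le c_0K^2$, nearly perfect generalization is possible, yet every student has a local minimum with error at least about $0.28$.

These are statements about landscapes and metastability. We do not prove that gradient descent from a random start must end in the trap.

The closest lower bounds in terms of AMP are those of Celentano, Montanari and Wu \cite{CMW,MW}; see \cite{Troiani} for multi-index teachers. They concern a bounded number of iterations of a first-order method, and so do not exclude a landscape that slopes gently towards the teacher. Memory lower bounds \cite{DH} also limit the number of passes over the data. The closest barrier results are the free energy wells and overlap gaps of \cite{BGJ,BWZ,GZ}, and the theorem of \cite{FP} that low-degree hardness of detection implies a barrier in Gaussian additive models. Each treats the natural objective of one model, on the parameter space of the signal. Kac--Rice and spin glass methods describe the landscape of a given loss with a fixed number of neurons \cite{MBB,AMS,MZ}. Our theorem covers all smooth losses and growing widths, applies at informative fixed points of AMP, and holds up to the exact AMP threshold.

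On the positive side, optimized convex M-estimators match AMP in some single-layer models \cite{AG} and provably fall short in others \cite{CM}. Our convex student uses auxiliary neurons, and only its total risk is convex, not the individual loss terms.

The proofs use Bolthausen's conditioning technique \cite{Bolt,BM}, in an orthogonalized form close to \cite{MW}, and the idea of quiet planting \cite{ACO,KZ}. They do not use the replica formula.

\section{Main technical results}
\subsection{A general model}
Fix $K$ and let $n,m\to\infty$ with $m/n\to\alpha\in(0,\infty)$. The teacher $W^*\in\R^{n\times K}$ and the data matrix $X\in\R^{m\times n}$, with rows $x_\mu$, have i.i.d.\ $\gauss(0,1)$ entries. The labels are
\[
y_\mu\sim P_{\rm out}(\,\cdot\,|z_\mu),\qquad z_\mu=W^{*\top}x_\mu/\sqrt n .
\]
We allow side information $Y=\sqrt\tau\,W^*+Z$, where $Z$ is standard Gaussian and $\tau\ge0$. The case $\tau=0$ means that there is none.

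A \emph{student} has first-layer weights $w\in\R^{n\times M}$ and further parameters $a$ in a compact metric space $\mathcal A$. It is specified by a predictor $f(h,a)$ and a loss $\ell(y,h,a)$, both continuous in $(h,a)\in\R^M\times\mathcal A$. Its empirical risk and generalization error are
\begin{align}
\cL(w,a)&=\frac1m\sum_{\mu=1}^m\ell(y_\mu,w^\top x_\mu,a)+\frac\lambda2\|w-w_0\|_\F^2,
\qquad w_0=\frac{\sigma\Xi+YB}{\sqrt n},\label{eq:risk}\\
\cE(w,a)&=\frac12\,\E_x\big[f(w^\top x,a)-\varphi(W^{*\top}x/\sqrt n)\big]^2,
\qquad \varphi(z)=\E[y|z].\notag
\end{align}
Here $\Xi\in\R^{n\times M}$ is an independent standard Gaussian matrix and $B\in\R^{K\times M}$ is deterministic. Any penalty on $a$ can be included in $\ell$. For $\beta<\infty$ and any probability measure $\pi$ on $\mathcal A$, the Gibbs measure is
\[
\mu_\beta(dw,da)\propto e^{-\beta n\cL(w,a)}\,dw\,\pi(da).
\]
The objects $M,\mathcal A,\pi,f,\ell,B$ may depend on $n$ and on the model, but not on the data. We assume:
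\begin{enumerate}[label=(H\arabic*),noitemsep]
\item The laws $P_{\rm out}(\cdot|z)$ have densities with respect to a common $\sigma$-finite measure, and $\varphi$ is bounded.
\item $M=o(n)$. For a constant $L$, we have $\|B\|_\op\le L$, and $f$, $\ell$ and $\nabla_h\ell$ are $L$-Lipschitz in $h$.
\item $\lambda>0$ and $\sigma>0$ do not depend on $n$.
\end{enumerate}
Hypothesis (H1) includes the noiseless model \eqref{eq:com}. A student satisfying (H2) and (H3) is called \emph{admissible}. An example is a multi-layer network of fixed depth with $\tanh$ or softplus activations and logistic loss, whose upper weight matrices have bounded operator norm and arbitrary sizes.

\subsection{An auxiliary inference problem, and state evolution}
Let $r\succeq0$ be a $K\times K$ matrix. We observe $z\sim\gauss(0,I_K)$ through $y\sim P_{\rm out}(\cdot|z)$ and through a Gaussian channel of gain $r$, namely $b=rz+r^{1/2}\xi$ with $\xi\sim\gauss(0,I_K)$. Put
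\[
V=(I+r)^{-1},\quad \omega=Vb,\quad g=V^{-1}\big(\E[z|b,y]-\omega\big),\quad
\Sigma_r=V^{-1/2}\Cov(z|b,y)V^{-1/2},
\]
and define
\[
\Gamma(r)=\E[gg^\top],\qquad \cK_r(A)=\alpha\,\E\big[(\Sigma_r-I)A(\Sigma_r-I)\big],\qquad
\epsilon_g(r)=\tfrac12\E\Var(\varphi(z)|b).
\]
For Gaussian weights, the state evolution of \cite{Aubin}, with overlap $q=I-V$, reads
\begin{equation}\label{eq:se}
r_0=\tau I,\qquad r_{t+1}=\tau I+\alpha\Gamma(r_t).
\end{equation}

\begin{lemma}[Properties of state evolution]\label{lem:se}
\begin{enumerate}[label=(\alph*)]
\item The maps $\Gamma$, $\cK$ and $\epsilon_g$ are continuous, $\Gamma$ is increasing, $\epsilon_g$ is decreasing, and $\Gamma(tI)=o(t)$ as $t\to\infty$. If $b'$ is obtained by adding to $b$ an independent observation of gain $r'-r\succeq0$, then $\E[g'|b,y]=g$. As $r'\downarrow r$,
\begin{equation}\label{eq:lin}
\alpha V^{1/2}\big(\Gamma(r')-\Gamma(r)\big)V^{1/2}=\cK_r\big(V^{1/2}(r'-r)V^{1/2}\big)+o(\|r'-r\|).
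\end{equation}
\item The sequence \eqref{eq:se} increases to a finite fixed point $r^*(\tau)$, which is increasing in $\tau$. For almost every $\tau$ there is $D\succ0$ with $\cK_{r^*(\tau)}(D)\prec D$.
\end{enumerate}
\end{lemma}
The proof is in sec.~\ref{app:se}. The AMP error is $\eamp(\tau)=\epsilon_g(r^*(\tau))$. It is decreasing in $\tau$, so it equals its right limit $\eamp(\tau^+)$ for all but countably many $\tau$. The value $\eamp(0^+)$ is the error of AMP when an infinitesimal amount of side information lets it leave unstable fixed points.

\subsection{Every student has a trap}
By a \emph{frame} we mean a matrix with orthonormal columns. For a frame $U\in\R^{n\times K}$ and $\rho>0$, define the \emph{slab} and its \emph{wall} by
\[
\cS=\{(w,a):\|U^\top w\|_\F\le\rho\},\qquad \cW=\{(w,a):\rho/2\le\|U^\top w\|_\F\le\rho\}.
\]

\begin{theorem}[Traps]\label{thm:trap}
Assume (H1)--(H3), and fix $\varepsilon>0$ and $\beta\in(0,\infty]$. There are constants $\rho,c>0$ and a random frame $U$, which depend on the student only through $L,\lambda,\sigma$, such that the following holds with probability tending to one.
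\begin{enumerate}[label=(\roman*),noitemsep]
\item Every $(w,a)\in\cS$ has $\cE(w,a)\ge\eamp(\tau^+)-\varepsilon$, and $\|U^\top w_0\|_\F<\rho/2$.
\item If $\beta=\infty$, then $\min_\cW\cL\ge\min_\cS\cL+c$.
\item If $\beta<\infty$, then $\mu_\beta(\cW)\le e^{-cn}\mu_\beta(\cS)$.
\end{enumerate}
\end{theorem}

By (ii), a minimizer over $\cS$ is a local minimum of $\cL$. Every continuous path from it to a network with error below $\eamp(\tau^+)-\varepsilon$ raises $\cL$ by at least $c$. If all global minima have error below this value, the local minimum is spurious.

Part (iii) gives metastability. Take any Markov chain that preserves $\mu_\beta$ and moves $w$ by less than $\rho/2$ per step, and start it from $\mu_\beta(\cdot|\cS)$. Its law is at most $\mu_\beta/\mu_\beta(\cS)$ at all times, so it leaves $\cS$ within $t$ steps with probability at most $te^{-cn}$.

\begin{remark}[Relaxing the hypotheses]\label{rem:sigma}
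If $\beta<\infty$ and the third derivatives of $\ell$ in $h$ are also bounded by $L$, the theorem holds with $\sigma=0$, that is, for ordinary weight decay. See the end of sec.~\ref{sec:moments}.
\end{remark}

\subsection{A convex student that matches AMP}
\begin{theorem}[Convexification]\label{thm:convex}
Assume (H1) and fix $\varepsilon>0$. There is an admissible student, with $M$ independent of $n$ and $\mathcal A$ a single point, such that with probability tending to one $\cL$ is $\frac12$-strongly convex on $\R^{n\times M}$ and its minimizer has error at most $\eamp(\tau)+\varepsilon$.
\end{theorem}
The construction is in sec.~\ref{app:convex}. Like AMP, it uses knowledge of $P_{\rm out}$. The two theorems give the precise form of \eqref{eq:minmax}.

\begin{corollary}
Suppose that $\eamp(\tau)=\eamp(\tau^+)$. Then $\eamp(\tau)$ is the infimum of the numbers $e$ for which some admissible student has, with probability tending to one, error at most $e$ at all of its local minima.
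\end{corollary}

\section{The committee machine with many hidden neurons}
The large-$K$ expansion of \cite{Aubin} predicts that AMP fails to specialize when $\alpha\ll K^2$, and that its error stays on a plateau of height $\frac1\pi\arccos\frac2\pi\simeq0.28$. See \cite{NSE} for related gaps with other activations. In sec.~\ref{app:com} we prove the bound that we need.

\begin{proposition}\label{prop:com}
Consider the model \eqref{eq:com} with $K$ odd and $\tau=0$. There is $c_0>0$ such that, as $K\to\infty$:
\begin{enumerate}[label=(\alph*),noitemsep]
\item if $\alpha\le c_0K^2$, then $\eamp(0^+)\ge\frac1\pi\arccos\frac2\pi-o_K(1)$;
\item if $\alpha/(K\log K)\to\infty$, there is an admissible student with $M=K$ whose global minima all have error $o_K(1)$, with probability tending to one as $n\to\infty$.
\end{enumerate}
\end{proposition}

For $K\log K\ll\alpha\le c_0K^2$, empirical risk minimization can therefore learn the teacher almost perfectly. By Theorem~\ref{thm:trap}, every admissible student whose global minima do so also has a spurious local minimum, with error at least that of the plateau up to $o_K(1)$. This remains true if one widens the first layer to $o(n)$ units, adds layers, or changes the loss.

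\section{Structure of the proof of Theorem \ref{thm:trap}}
The frame $U$ spans the part of the teacher that AMP has not found. A student with overlap $R=U^\top w$ receives the additional pre-activations $XUR$, and pays $\frac\lambda2\|R\|_\F^2$ in weight decay. We show that for small $R$ only the first two conditional moments of the rows of $XU$ matter. The first moment vanishes because AMP has converged. Because the fixed point is stable, the second moment can be reproduced, and slightly amplified, by a decoy frame orthogonal to the teacher. Using the decoy in place of $U$ gives the same loss for less weight decay.

Given $W^*$, the $z_\mu$ are i.i.d.\ Gaussian with covariance $I+O_{\mathbb P}(n^{-1/2})$. The true law is thus contiguous to the law in which the $z_\mu$ are i.i.d.\ $\gauss(0,I)$ and independent of $W^*$, with all conditional laws given $(W^*,(z_\mu))$ unchanged. We work under the latter law. For matrices with a bounded number of columns, $A\approx A'$ means that $\|A-A'\|_\F\to0$ in probability when the rows are indexed by coordinates, and that $\|A-A'\|_\F/\sqrt m\to0$ in probability when they are indexed by samples.

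\subsection{Removing what AMP knows}
Fix $\tau'\ge\tau$ and $T\ge1$, and let $r_t$ solve \eqref{eq:se} with $\tau'$ in place of $\tau$. Let $b_0,\dots,b_T$ be observations of $z$ with gains $r_t$ and independent noise increments. Write $V_t,\omega_t,g_t$ for the associated quantities.

\begin{proposition}[Conditioning]\label{prop:cond}
On an enlarged probability space, independently of $\Xi$, one can construct:
\begin{itemize}[noitemsep]
\item i.i.d.\ pairs $(z_\mu,o_\mu)$, where $o_\mu$ consists of $y_\mu$, observations $b_0,\dots,b_T$ of $z_\mu$, and independent noise;
\item a subspace $\cU\subset\R^m$ of bounded dimension, determined by $(o_\mu)$;
\item a subspace $\cV\subset\R^n$ of bounded dimension that contains the columns of $Y$, with orthonormal basis $\mathbb V$.
\end{itemize}
Put $\Delta=P_\cV^\perp W^*/\sqrt n$, $U=\Delta(\Delta^\top\Delta)^{-1/2}$, $\cN=(\cV+\spn W^*)^\perp$ and $\Pi=P_\cU^\perp$. Then:
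\begin{enumerate}[label=(\alph*),noitemsep]
\item $\Delta^\top\Delta\to V_T$ in probability.
\item $X\mathbb V\approx O$ and $XU\approx\zeta$. Here row $\mu$ of $O$ is a square-integrable function of $o_\mu$, and row $\mu$ of $\zeta$ is the value of $V_T^{-1/2}(z-\omega_T)-V_T^{1/2}g_{T-1}$ at $(z_\mu,o_\mu)$.
\item In an orthonormal basis of $\cN$, the restriction of $X$ to $\cN$ is $\Pi G$, where $G$ is a standard Gaussian matrix independent of the objects above.
\end{enumerate}
\end{proposition}
The proof is in sec.~\ref{app:cond}.

We now choose the parameters. By Lemma~\ref{lem:se}(b), take $\tau'>\tau$ and $D\succ0$ with
\[
\eamp(\tau')\ge\eamp(\tau^+)-\varepsilon/2,\qquad \cK_{r^*(\tau')}(D)\prec D .
\]
A row of $\zeta$ has conditional covariance $\Sigma_{r_T}$ given $o_\mu$. Its conditional mean is $V_T^{1/2}(g_T-g_{T-1})$, whose mean square is at most $\Tr(r_{T+1}-r_T)/\alpha$ and tends to zero with $T$. The centered row is a standard Gaussian vector minus its conditional mean, so its moments are bounded uniformly in $T$.

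By truncating and recentering this row, and by the continuity of $\cK$, we obtain $\delta>0$ with the following property. For every $\rho\in(0,\delta]$ there are $T$ and a bounded function $\tilde\zeta_\mu$ of $(z_\mu,o_\mu)$ such that
\begin{equation}\label{eq:trunc}
\E[\tilde\zeta_\mu|o_\mu]=0,\qquad \E|\tilde\zeta_\mu|^3\le C,\qquad \E|\zeta_\mu-\tilde\zeta_\mu|\le\rho^2,
\end{equation}
and such that the inflated covariance is still stable:
\begin{equation}\label{eq:stab}
\Sigma_\mu:=(1+\delta)\big(\Cov(\tilde\zeta_\mu|o_\mu)+\rho I\big),\qquad
\alpha\,\E\big[(\Sigma_\mu-I)D(\Sigma_\mu-I)\big]\prec D .
\end{equation}
We fix $\rho$ at the end. Constants denoted by $C$ do not depend on $\rho$ or $T$, while $o(1)$ terms and exponential rates may.

\subsection{The reduced free energy}
Let $u_0$ be the matrix of coordinates of $P_\cN w_0$. Its entries are i.i.d.\ $\gauss(0,\sigma^2/n)$. Until sec.~\ref{sec:end} we condition on typical values of $(o_\mu)$ and $u_0$. Thus the singular values of $u_0$ lie in $[\sigma/2,2\sigma]$, and the empirical averages of $\E[|\tilde\zeta_\mu|^3|o_\mu]$ and $(\Sigma_\mu-I)D(\Sigma_\mu-I)$ converge to their means. Let $\zeta'$ have independent rows $\gauss(0,\Sigma_\mu)$. The matrices $G,\tilde\zeta,\zeta'$ are independent, and each has independent rows.

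For $H\in\R^{m\times M}$ put $J(H,a)=\frac1m\sum_\mu\ell(y_\mu,H_\mu,a)$ and
\[
\Phi(H)=\begin{cases}
\displaystyle\min_{u,a}\Big\{J(H+\Pi Gu,a)+\frac\lambda2\|u-u_0\|_\F^2\Big\},&\beta=\infty,\\[3mm]
\displaystyle-\frac1{\beta n}\log\int e^{-\beta nJ(H+\Pi Gu,a)}\,\gauss\Big(u_0,\frac{I}{\beta\lambda n}\Big)(du)\,\pi(da),&\beta<\infty.
\end{cases}
\]
We write $\langle\cdot\rangle$ for the corresponding Gibbs average. At $\beta=\infty$ it is evaluation at a minimizer.

Let $Q$ be a frame in $\cN$ with at most $K$ columns. Define $\Phi_Q$ in the same way, with $u$ restricted to $Q^\perp$ and $u_0$ projected on $Q^\perp$. Note that $\Phi_Q$ does not involve $GQ$. The free energy under the constraint $Q^\top u=S$ is
\begin{equation}\label{eq:slice}
\Phi(H|Q,S)=\Phi_Q(H+\Pi GQS)+\frac\lambda2\|S-Q^\top u_0\|_\F^2 .
\end{equation}

We say that a relation holds \emph{overwhelmingly} if, for each $t>0$, it is violated by more than $t$ with probability at most $e^{-c(t)n}$ for large $n$, uniformly in its parameters. A \emph{net} always has mesh $\sqrt{M/n}$. A bounded set of dimension $O(M)$ has a net with $e^{o(n)}$ points, so overwhelming relations hold simultaneously over such a net.

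\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*)]
\item Both $\Phi$ and $\Phi_Q$ satisfy
\[
|\Phi(H+H')-\Phi(H)|\le\frac Lm\sum_\mu|H'_\mu|,\qquad
\Phi(H+H')\le\Phi(H)+\frac1m\sum_\mu\langle\nabla_h\ell_\mu\rangle^\top H'_\mu+\frac L{2m}\|H'\|_\F^2 .
\]
\item On the event $\|G\|_\op=O(\sqrt n)$ we have $\langle\|u\|_\op^2\rangle=O(1)$ and $\Phi(H)=\min_S\Phi(H|Q,S)+o(1)$. For any family of $e^{o(n)}$ frames, with Gibbs probability $1-o(1)$,
\begin{equation}\label{eq:typ}
\Phi(H|Q,Q^\top u)\le\Phi(H)+o(1)\quad\text{for all $Q$ in the family.}
\end{equation}
\item Let $H$ be deterministic and let $R,S$ be bounded. Let $\hat H$ be one of $H$, $H+\tilde\zeta R$ and $H+\zeta'R$. Then $\Phi(\hat H)$ and $\Phi(\hat H|Q,S)$ are overwhelmingly equal to their medians.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from (H2), by testing with the same minimizer or by Jensen's inequality.

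For (b), the data term is $O(1)$-Lipschitz in $u$, also after minimizing or integrating over $a$. At $\beta=\infty$ this gives $\|u-u_0\|_\F=O(1)$, and the other claims are immediate. At $\beta<\infty$, the Gaussian log-Sobolev and transport inequalities \cite{Tal} show that the law of $u$ is within $W_2$-distance $O(1)$ of the Gaussian reference measure. Under that measure $\E\|u\|_\op^2=O(1)$.

The rest of (b) is Laplace's method in dimension $d=o(n)$. Let $\Psi(S)$ be the sum of an $O(1)$-Lipschitz function and $\frac\lambda2\|S-S_0\|^2$, and put $\mathcal Z(\Omega)=(\beta\lambda n/2\pi)^{d/2}\int_\Omega e^{-\beta n\Psi}$. Then
\begin{equation}\label{eq:laplace}
\mathcal Z(\Omega)\le e^{-\beta n(\psi-o(1))},\qquad \mathcal Z(\mathcal B)\ge e^{-\beta n(\Psi(S)+o(1))}.
\end{equation}
The first bound holds when $\psi\le\inf_\Omega\Psi$ and $\psi=\inf\Psi+O(1)$. To see it, write $\Psi=(1-\theta)\Psi+\theta\Psi$ with $\theta=\sqrt{d/n}$, and use $\Psi\ge\inf\Psi+\frac\lambda4\|\cdot-S_0\|^2-O(1)$ in the second term. The second bound holds for a ball $\mathcal B$ of fixed radius around a point $S=S_0+O(1)$. It follows by recentering the Gaussian at $S$ and using Jensen's inequality. Apply both bounds to $\Psi=\Phi(H|Q,\cdot)$, for which $\mathcal Z(\R^d)=e^{-\beta n\Phi(H)}$.

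For (c), parts (a) and (b) show that both free energies are $O(n^{-1/2})$-Lipschitz in $G$ on the convex set $\{\|G\|_\op\le C\sqrt n\}$, whose complement has exponentially small probability. Gaussian concentration therefore applies to $G$. The median over $G$ inherits the first bound in (a). We then apply the bounded differences inequality to $\tilde\zeta$, and Gaussian concentration to $\zeta'$.
\end{proof}

\subsection{Only two moments of the teacher matter}\label{sec:moments}
\begin{proposition}\label{prop:moments}
Uniformly in deterministic $H$ and $\|R\|_\F\le\rho$, with $R'=R/\sqrt{1+\delta}$,
\[
\big|\med\Phi(H+\tilde\zeta R)-\med\Phi(H+\zeta'R')\big|\le C\rho^3+o(1).
\]
\end{proposition}
At zero temperature $\Phi$ is not smooth, so it cannot be expanded directly. The next lemma shows that the student keeps a non-degenerate overlap with $u_0$. This overlap supplies Gaussian noise that smooths $\Phi$. Let $\cI$ be the $M$-dimensional column space of $u_0$, and let $k=\min(K,M)$.

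\begin{lemma}\label{lem:smooth}
There are constants $\eta,C>0$, independent of $\rho$ and $T$, with the following property. Let $\mathcal Q$ be a net of pairs $(Q,s)$, where $Q$ is a $k$-frame in $\cI$ and $s$ is a $k\times k$ matrix with singular values in $[\eta,C]$. For every frame $E\in\R^{M\times k}$ and every $H$ independent of $G$, overwhelmingly
\[
\Phi(H)=\min_{(Q,s)\in\mathcal Q}\Phi(H|Q,sE^\top).
\]
\end{lemma}
\begin{proof}
The inequality $\le$ is contained in Lemma~\ref{lem:basic}(b).

For the converse, let $v\in\cI$ be a unit vector. Then $|u_0^\top v|\ge\sigma/2$, and we put $e=u_0^\top v/|u_0^\top v|$. Apply the second bound of Lemma~\ref{lem:basic}(a) to $\Phi_v$ with $H'=t\,\Pi Gv\,e^\top$. The averaged gradients are independent of $Gv$, so the linear term is a centered Gaussian of variance at most $t^2L^2/m$. Hence, overwhelmingly,
\[
\Phi(H)\le\Phi(H|v,te^\top)\le\Phi(H|v,0)-\lambda\sigma t/2+Ct^2 .
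\]
For a suitable $t$ the right-hand side is $\Phi(H|v,0)-c_1$, where $c_1>0$ is a constant. This holds simultaneously for $v$ in a net.

By Lemma~\ref{lem:basic}(b), there is $u$ with $\|u\|_\op\le C$ that satisfies \eqref{eq:typ} for all these $v$ and all frames in $\mathcal Q$. The map $S\mapsto\Phi(H|v,S)$ is $C$-Lipschitz on the unit ball. So $|u^\top v|\ge2\eta$ on the net for a constant $\eta>0$, and $|u^\top v|\ge\eta$ for all unit $v\in\cI$.

Thus $u^\top:\cI\to\R^M$ is a bijection with singular values in $[\eta,C]$. Let $Q$ be an orthonormal basis of the preimage of $\spn E$. Then $Q^\top u=sE^\top$, where $s$ has singular values in $[\eta,C]$. Replace $(Q,s)$ by a nearest point of $\mathcal Q$ and apply \eqref{eq:typ}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
Choose $E$ with $R=REE^\top$. By Lemmas~\ref{lem:smooth} and~\ref{lem:basic}(c), it suffices to compare the medians of the constrained free energies for each $(Q,s)\in\mathcal Q$.

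Put $\xi=GQ$. It is a standard Gaussian matrix independent of $\Phi_Q$, and $\Pi\xi\approx\xi$. By \eqref{eq:slice} we must compare
\[
\Phi_Q\big(H+(\tilde\zeta RE+\xi s)E^\top\big)\qquad\text{and}\qquad
\Phi_Q\big(H+(\zeta'R'E+\xi s)E^\top\big).
\]
The rows of $\tilde\zeta RE$ and $\zeta'R'E$ are centered. By \eqref{eq:stab}, their covariances differ by at most $\rho^3$. If $\psi$ is $1$-Lipschitz on $\R^k$, the second and third derivatives of $\E\psi(\cdot+s^\top\xi_\mu)$ are bounded by $C/\eta$ and $C/\eta^2$. Taylor's formula and Kantorovich duality then give
\[
W_1\Big(\text{law of }(\tilde\zeta RE+\xi s)_\mu,\ \text{law of }(\zeta'R'E+\xi s)_\mu\Big)\le C\rho^3\big(1+\E[|\tilde\zeta_\mu|^3|o_\mu]\big).
\]
Couple the rows optimally, independently of each other and of $\Phi_Q$. By Lemma~\ref{lem:basic}(a), the two free energies then differ by at most $C\rho^3$ in $L^1$. Both concentrate, so their medians differ by at most $C\rho^3+o(1)$.
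\end{proof}

This is the only place where $\sigma>0$ is used. In the setting of Remark~\ref{rem:sigma}, the second and third derivatives of $\Phi$ in each row of $H$ are at most $C/m$. Replacing the rows one at a time and using Taylor's formula then proves Proposition~\ref{prop:moments} directly.

\subsection{A decoy teacher}
The next result says that a planted frame with Gaussian fields can be hidden whenever it is linearly stable. This is false for the true teacher, which can be found by exhaustive search in the hard phase. When all $\Sigma_\mu$ equal one scalar, it is a weak form of the known contiguity for spiked Wishart matrices \cite{OMH,PWBM}.

\begin{proposition}[Quiet planting]\label{prop:quiet}
Let $m=O(n)$, and let $\Sigma_1,\dots,\Sigma_m$ be symmetric $K\times K$ matrices with eigenvalues in a fixed compact subset of $(0,\infty)$. Suppose that
\[
\frac1n\sum_\mu(\Sigma_\mu-I)D(\Sigma_\mu-I)\preceq\theta D
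\]
for fixed $D\succ0$ and $\theta<1$. Let $\mathbb P_0$ be the law of a standard Gaussian $m\times n$ matrix $G$. Under $\mathbb P_1$, draw a uniform frame $Q\in\R^{n\times K}$, give $GQ$ independent rows $\gauss(0,\Sigma_\mu)$, and let $G$ be standard Gaussian on $Q^\perp$. Then events for $G$ with exponentially small $\mathbb P_1$-probability have $\mathbb P_0$-probability $o(1)$.
\end{proposition}
The proof is in sec.~\ref{app:quiet}.

\begin{proposition}\label{prop:decoy}
Uniformly in deterministic $H$ and bounded $R'$,
\[
\med\Phi(H)\le\med\Phi(H+\zeta'R')+\frac\lambda2\|R'\|_\F^2+o(1).
\]
\end{proposition}
\begin{proof}
Let $Q$ be a uniform $K$-frame in $\cN\cap\cI^\perp$, a space of dimension $n-o(n)$.

First take $Q$ independent of $(G,\zeta')$. A Gibbs sample $u$ for $\Phi(H+\zeta'R')$ is independent of $Q$, so $\|Q^\top u\|_\F^2=O_{\mathbb P}(M/n)$. Lemma~\ref{lem:basic}(b) gives
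\[
\Phi_Q(H+\zeta'R')=\Phi(H+\zeta'R'|Q,0)=\Phi(H+\zeta'R')+o_{\mathbb P}(1).
\]
By rotation invariance, the law of the left-hand side does not depend on $Q$. By Lemma~\ref{lem:basic}(c), it is therefore overwhelmingly equal to $\med\Phi(H+\zeta'R')$.

Now plant $GQ=\zeta'$. This does not change $\Phi_Q$. Under the planted law, $\|G\|_\op=O(\sqrt n)$ outside an exponentially rare event, and overwhelmingly $\|P_\cU\zeta'\|_\F/\sqrt m=0$. Since $Q^\top u_0=0$, we have overwhelmingly
\[
\Phi(H)\le\Phi(H|Q,R')=\Phi_Q(H+\zeta'R')+\frac\lambda2\|R'\|_\F^2=\med\Phi(H+\zeta'R')+\frac\lambda2\|R'\|_\F^2 .
\]
The inequality between the first and last terms concerns $G$ alone. By \eqref{eq:stab}, Proposition~\ref{prop:quiet} applies to the restriction of $G$ to $\cN\cap\cI^\perp$. The restriction to $\cI$ is independent of it and has the same law in both models. So the inequality holds up to $o_{\mathbb P}(1)$ for the unplanted $G$.
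\end{proof}

\subsection{The height of the wall}\label{sec:end}
Combine Propositions~\ref{prop:moments} and~\ref{prop:decoy} for $H=OA$. Apply Lemma~\ref{lem:basic}(c) over a net of pairs $(A,R)$ with $A$ bounded and $\|R\|_\F\le\rho$. Then use Lemma~\ref{lem:basic}(a) to leave the net and to replace $(O,\tilde\zeta)$ by $(X\mathbb V,XU)$. By \eqref{eq:trunc}, the replacement costs at most $L\rho^3+o(1)$. With probability tending to one, we obtain for all such $A$ and $R$
\begin{equation}\label{eq:key}
\Phi(X\mathbb VA+XUR)+\frac\lambda2\|R\|_\F^2\ \ge\ \Phi(X\mathbb VA)+\frac{\lambda\delta}{2(1+\delta)}\|R\|_\F^2-C\rho^3-o(1).
\end{equation}

Write $w=\mathbb VA+UR+u$, with the columns of $u$ in $\cN$. Minimizing or integrating over $(u,a)$ leaves, up to a constant, the function
\[
\Psi(A,R)=\Phi(X\mathbb VA+XUR)+\frac\lambda2\|A-\mathbb V^\top w_0\|_\F^2+\frac\lambda2\|R-U^\top w_0\|_\F^2 .
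\]
We have $\|\mathbb V^\top w_0\|_\F=O(1)$ with high probability, and $\|U^\top w_0\|_\F^2=O_{\mathbb P}(M/n)$ because $U^\top Y=0$. The first term is $O(1)$-Lipschitz, so for each $R$ the minimum over $A$ is attained in a fixed bounded set. For $\rho$ small enough, \eqref{eq:key} gives
\[
\min_{A,\ \rho/2\le\|R\|_\F\le\rho}\Psi(A,R)\ \ge\ \min_A\Psi(A,0)+\frac{\lambda\delta\rho^2}{16(1+\delta)} .
\]
This is (ii). Since $(A,R)$ has dimension $o(n)$, it also gives (iii) by \eqref{eq:laplace}.

For (i), suppose first that $U^\top w=0$. For a new input $x$, the teacher's field is
\[
(P_\cV W^*)^\top x/\sqrt n+\Delta^\top x .
\]
The second term is independent of the pair formed by the first term and $w^\top x$. The covariances of the two terms tend to $I-V_T$ and $V_T$. Hence, uniformly in such $(w,a)$,
\[
\cE(w,a)\ge\epsilon_g(r_T)-o(1)\ge\eamp(\tau')-o(1).
\]
Finally, $\sqrt{2\cE}$ is $L$-Lipschitz in $w$, so (i) holds on all of $\cS$ when $\rho$ is small. This ends the proof of Theorem~\ref{thm:trap}.\qed

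\section{Discussion}
The AMP error is usually defined through an algorithm. Formula \eqref{eq:minmax} characterizes it through the geometry of empirical risks. In particular, no theorem of the form ``all local minima generalize well'' can go past the AMP error for an admissible student. The proof never computes the student's free energy, and so it is insensitive to replica symmetry breaking.

Several questions remain open. The first is dynamical: one would like to show that descent from $w_0$ stays in the slab for an exponential time, although $w_0$ may lie higher than the wall. The second concerns the hypotheses. At zero temperature we need $\sigma>0$, and we need Lipschitz gradients, which excludes the exact ReLU. The third is to treat non-Gaussian teachers with regularizers adapted to their prior, such as the binary weights of \cite{Aubin}.

Finally, our argument stops when $M$ is proportional to $n$. A random first layer then retains a fixed fraction of every teacher direction, and the upper layers can use it. It would be interesting to determine how the best guaranteed error depends on $M/n$.

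\begin{thebibliography}{99}\small
\bibitem{ACO} D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.
\bibitem{AG} M. Advani, S. Ganguli. An equivalence between high dimensional Bayes optimal inference and M-estimation. NeurIPS, 2016.
\bibitem{AMS} K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint, 2025.
\bibitem{Aubin} B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborov\'a. The committee machine: computational to statistical gaps in learning a two-layers neural network. NeurIPS, 2018; arXiv:1806.05451.
\bibitem{FP} A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, I. Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. NeurIPS, 2022.
\bibitem{BM} M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.
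\bibitem{BGJ} G. Ben Arous, R. Gheissari, A. Jagannath. Algorithmic thresholds for tensor PCA. Ann. Probab., 2020.
\bibitem{BWZ} G. Ben Arous, A. Wein, I. Zadik. Free energy wells and overlap gap property in sparse PCA. COLT, 2020.
\bibitem{Bolt} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. Commun. Math. Phys., 2014.
\bibitem{CM} M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. Ann. Statist., 2022.
\bibitem{CMW} M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020; arXiv:2002.12903.
\bibitem{DDMKL} L. Defilippis, Y. Dandi, P. Mergny, F. Krzakala, B. Loureiro. Optimal spectral transitions in high-dimensional multi-index models. Preprint, 2025.
\bibitem{NSE} L. Defilippis, F. Krzakala, B. Loureiro, A. Maillard. A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.
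\bibitem{DH} R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
\bibitem{GZ} D. Gamarnik, I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. Ann. Statist., 2022.
\bibitem{KZM} F. Kova\v cevi\'c, Y. Zhang, M. Mondelli. Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery. COLT, 2025.
\bibitem{KZ} F. Krzakala, L. Zdeborov\'a. Hiding quiet solutions in random constraint satisfaction problems. Phys. Rev. Lett., 2009.
\bibitem{MBB} A. Maillard, G. Ben Arous, G. Biroli. Landscape complexity for the empirical risk of generalized linear models. MSML, 2020.
\bibitem{MW} A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. Inf. Inference, 2024.
\bibitem{MZ} A. Montanari, K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.
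\bibitem{OMH} A. Onatski, M. Moreira, M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. Ann. Statist., 2013.
\bibitem{PWBM} A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. Ann. Statist., 2018.
\bibitem{SS} I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.
\bibitem{SYS} I. Safran, G. Yehudai, O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. COLT, 2021.
\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.
\bibitem{Troiani} E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborov\'a, B. Loureiro, F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. AISTATS, 2025.
\bibitem{VBB} L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. J. Mach. Learn. Res., 2019.
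\end{thebibliography}

\appendix
\section*{Supplementary material}
\section{Proof details for Theorem \ref{thm:trap}}
\subsection{State evolution: Proof of Lemma \ref{lem:se}}\label{app:se}
Given $(b,y)$, the law of $z$ is proportional to $e^{b^\top z-z^\top rz/2}\,\mathbb P(dz|y)$. Its moments are almost surely continuous in $r$ when $b=rz+r^{1/2}\xi$, and they are bounded in every $L^p$. So $\Gamma$ and $\cK$ are continuous. The map $\epsilon_g$ is continuous by dominated convergence, and decreasing because a larger gain is more informative.

Let $e=r'-r$, and let $b_t$, $0\le t\le1$, be an observation process of gain $r+te$. Put $\hat z_t=\E[z|b_t,y]$ and $C_t=\Cov(z|b_t,y)$. The filtering equations are
\[
db_t=e\hat z_t\,dt+e^{1/2}d\mathsf B_t,\qquad d\hat z_t=C_te^{1/2}d\mathsf B_t,
\]
where $\mathsf B$ is a Brownian motion in the filtration of $(y,b_t)$. Since $g=(I+r+te)\hat z_t-b_t$, we get
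\[
dg=\big((I+r+te)C_t-I\big)e^{1/2}d\mathsf B_t .
\]
So $g$ is a square-integrable martingale. This shows that $\Gamma$ is increasing, and It\^o's isometry gives \eqref{eq:lin}.

For $V=vI$ write $z=\sqrt{1-v}\,\xi_1+\sqrt v\,\xi_2$, where $\omega=\sqrt{1-v}\,\xi_1$. Then $\sqrt v\,g=\E[\xi_2|\xi_1,y]$. By (H1) and the $L^1$-continuity of rotations, the law of $(\xi_1,\xi_2,y)$ converges in total variation as $v\to0$, and in the limit $\xi_2$ is independent of $(\xi_1,y)$. So $v\,\E|g|^2\to0$, that is, $\Gamma(tI)=o(t)$.

It follows that the increasing sequence \eqref{eq:se} is bounded by a large multiple of $I$. It converges to a fixed point $r^*(\tau)$, which is increasing in $\tau$ and hence differentiable almost everywhere. At a point of differentiability put $D=V^{1/2}\dot r^*V^{1/2}\succeq0$. The fixed point equation and \eqref{eq:lin} give $D=V+\cK_{r^*}(D)$. Hence $D\succ0$ and $\cK_{r^*}(D)\prec D$.\qed

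\subsection{Conditioning: Proof of Proposition \ref{prop:cond}}\label{app:cond}
We construct $\cV_t,\cU_t$ and $b_t$ by induction, with $g_{-1}=0$. For a function $\psi$ of one sample, $[\psi]$ denotes the matrix whose rows are its values on the $m$ samples. The induction hypothesis consists of the statement at time $t$ and the inclusion $X^\top\cU_t\subset\cV_t$. We write the second part of (b) in the form
\begin{equation}\label{eq:ind}
X\Delta_t\approx[z-\omega_t-V_tg_{t-1}].
\end{equation}

Let $Y'=\sqrt{\tau'-\tau}\,W^*+Z'$, with independent standard Gaussian $Z'$. Omit $Y'$ if $\tau'=\tau$. Put $\cV_0=\spn(Y,Y')$ and $\cU_0=\{0\}$, and reveal $X$ on $\cV_0+\spn W^*$. The matrix
\[
\bar Y=\big(\sqrt\tau\,Y+\sqrt{\tau'-\tau}\,Y'\big)/\sqrt n
\]
satisfies $P_{\cV_0}W^*/\sqrt n\approx\bar YV_0$ and $X\bar Y\approx[b_0]$, where $b_0$ has gain $\tau'I$. The remaining directions of $\cV_0$ contribute independent Gaussian noise. This proves the case $t=0$.

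For the induction step, put $d_t=g_t-g_{t-1}$ and $e=r_{t+1}-r_t$. By the martingale property, $e=\alpha\E[d_td_t^\top]$, and $d_t$ is orthogonal in $L^2$ to $d_s$ for $s<t$. Define
\[
\cU_{t+1}=\cU_t+\spn[d_t],\qquad F=\frac1nP_{\cV_t}^\perp X^\top[d_t],\qquad \cV_{t+1}=\cV_t+\spn F .
\]
Then $X^\top\cU_{t+1}\subset\cV_{t+1}$ and $\Pi_t[d_t]\approx[d_t]$.

Given the observations up to time $t$, a row of \eqref{eq:ind} has conditional mean $V_td_t$. The law of large numbers gives $\frac1n(X\Delta_t)^\top[d_t]\to V_te$. Splitting $P_{\cV_t}^\perp$ into the projections on $\spn\Delta_t$ and on $\cN_t$, we obtain
\[
F\approx\Delta_te+N,\qquad N=\frac1nG^\top\Pi_t[d_t],\qquad N^\top N\to e,
\]
where the columns of $N$ lie in $\cN_t$. If $e$ is singular, then $[d_t]$, $F$ and $N$ vanish exactly on its kernel, and all Gram matrices are understood on its range.

Now reveal $XN=\Pi_tGN$. Its projection on $\spn\Pi_t[d_t]$ is $\approx[d_t]$, because $GG^\top/n$ tends to the identity on that subspace. The remaining part is conditionally Gaussian with row covariance $N^\top N$, projected on $\cU_{t+1}^\perp$. We complete it on $\cU_{t+1}$ with auxiliary noise and normalize it. This gives
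\[
XN\approx[d_t+\xi'],
\]
with fresh i.i.d.\ rows $\xi'\sim\gauss(0,e)$. Set $b_{t+1}=b_t+ez+\xi'$. Then
\begin{equation}\label{eq:XF}
XF\approx\big[b_{t+1}-b_t-e(\omega_t+V_tg_{t-1})+d_t\big],
\end{equation}
which is a function of the observations. This proves the first part of (b).

We have $F^\top\Delta_t\to eV_t$ and $F^\top F\to eV_te+e=eV_tV_{t+1}^{-1}$. Hence
\[
\Delta_{t+1}\approx\Delta_t-FV_{t+1},\qquad \Delta_{t+1}^\top\Delta_{t+1}\to V_t-V_teV_{t+1}=V_{t+1}.
\]
Using $I-V_{t+1}e=V_{t+1}V_t^{-1}$ and $\omega_t=V_tb_t$, equations \eqref{eq:ind} and \eqref{eq:XF} give
\[
X\Delta_{t+1}\approx\big[z-V_{t+1}b_{t+1}-V_{t+1}(g_{t-1}+d_t)\big]=[z-\omega_{t+1}-V_{t+1}g_t].
\]
Each step revealed a linear function of $G$ chosen from the past. So the block of $X$ on $\cU_{t+1}^\perp\times\cN_{t+1}$ is still standard Gaussian and independent of the past. The block on $\cU_{t+1}\times\cN_{t+1}$ vanishes, since $X^\top\cU_{t+1}\subset\cV_{t+1}$. This is (c).\qed

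\subsection{Quiet planting: Proof of Proposition \ref{prop:quiet}}\label{app:quiet}
It suffices to show that, for each $t>0$, the ratio $d\mathbb P_1/d\mathbb P_0$ exceeds $e^{-tn}$ with $\mathbb P_0$-probability tending to one. Let $G_\mu$ be the rows of $G$, and put
\[
\Sigma^\circ_\mu=\Sigma_\mu-I,\qquad \mathsf T_\mu=I-\Sigma_\mu^{-1},\qquad \mathsf J_\mu=I_K\otimes G_\mu/\sqrt n\in\R^{nK\times K},
\]
\[
\Lambda_j=I+\frac1n\sum_{\mu\le j}\Sigma_\mu^\circ,\qquad
\mathsf A_j=\Lambda_j\otimes I_n-\sum_{\mu\le j}\mathsf J_\mu\mathsf T_\mu\mathsf J_\mu^\top .
\]
Block matrices of this form also appear in spectral methods for multi-index models \cite{KZM,DDMKL}. Viewing a frame as a vector of $\R^{nK}$, we have
\begin{equation}\label{eq:LR}
\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_\mu(\det\Sigma_\mu)^{-1/2}\ \E_Q\exp\Big\{\frac n2\big(\Tr\Lambda_m-Q^\top\mathsf A_mQ\big)\Big\}.
\end{equation}
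Fix a small $\kappa>0$. The constants in $O(\cdot)$ below do not depend on $\kappa$, and $n$ is large in terms of $\kappa$.

\emph{Step 1: the resolvent.} Let $\mathsf R_j=(\mathsf A_j-i\kappa)^{-1}$. Let $\mathsf M_j$ be the $K\times K$ matrix of normalized traces of its $n\times n$ blocks. Let $\mathsf R_j^{(\mu)}$ be the resolvent with the term $\mathsf J_\mu\mathsf T_\mu\mathsf J_\mu^\top$ omitted.

A perturbation of rank $K$ changes $\mathsf M_j$ by $O(1/(n\kappa))$, and so $\mathsf M_{j+1}-\mathsf M_j=O(1/(n\kappa^2))$. By concentration of Gaussian quadratic forms, with probability tending to one,
\begin{equation}\label{eq:quad}
\mathsf J_\mu^\top\mathsf R_j^{(\mu)}\mathsf J_\mu=\mathsf M_j+o(1)\qquad\text{for all }\mu\le j\le m .
\end{equation}
Take block traces in $\mathsf R_j(\mathsf A_j-i\kappa)=I$ and use Woodbury's formula. Whenever $\mathsf M_j$ lies in a small fixed neighborhood of $I$, we get
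\[
I=\mathsf M_j(\Lambda_j-i\kappa)-\frac1n\sum_{\mu\le j}\big[(I-\mathsf M_j\mathsf T_\mu)^{-1}-I\big]+o(1).
\]
Write $\mathsf M_j=I+\mathsf E$. The bracket equals $\Sigma_\mu^\circ+\Sigma_\mu\mathsf E\Sigma_\mu^\circ+O(\|\mathsf E\|^2)$, so
\[
\mathsf E-\frac1n\sum_{\mu\le j}\Sigma_\mu^\circ\mathsf E\Sigma_\mu^\circ=O(\kappa+\|\mathsf E\|^2).
\]
The sum defines an order-preserving map on real symmetric matrices that sends $D$ below $\theta D$. It is therefore a $\theta$-contraction for the norm $\|D^{-1/2}\cdot D^{-1/2}\|_\op$. Applying this to the real and imaginary parts of $\mathsf E$ gives $\|\mathsf E\|=O(\kappa+\|\mathsf E\|^2)$. Since $\mathsf M_0=I+O(\kappa)$ and the increments are $o(1)$, induction on $j$ gives
\begin{equation}\label{eq:M}
\mathsf M_j=I+O(\kappa)\qquad\text{for all }j\le m .
\end{equation}

\emph{Step 2: the determinant.} We follow $\Tr\log(\mathsf A_j-i\kappa)$, with the principal branch. Adding $\frac1n\Sigma_j^\circ\otimes I_n$ to $\mathsf A_{j-1}$ changes it by $\Tr\Sigma_j^\circ+O(\kappa)$. Next subtract $s\,\mathsf J_j\mathsf T_j\mathsf J_j^\top$, with $s$ going from $0$ to $1$. By \eqref{eq:quad} and \eqref{eq:M}, the change is
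\[
-\int_0^1\Tr\big[\mathsf T_j(I-s\mathsf T_j)^{-1}\big]ds+O(\kappa)=-\log\det\Sigma_j+O(\kappa).
\]
Summing over $j$,
\begin{equation}\label{eq:logdet}
\Tr\log(\mathsf A_m-i\kappa)=\sum_\mu\big(\Tr\Sigma_\mu^\circ-\log\det\Sigma_\mu\big)+O(n\kappa).
\end{equation}

\emph{Step 3: a trial measure.} Let $\mathsf C=(\mathsf A_m^2+\kappa^2)^{-1/2}$, and let $a_p$ be the eigenvalues of $\mathsf A_m$. The arguments $\theta_p=\arg(a_p-i\kappa)$ all lie in $(-\pi,0)$. The imaginary parts of \eqref{eq:logdet} and \eqref{eq:M} therefore give
\[
\sum_p|\theta_p|=O(n\kappa),\qquad \sum_p|a_p-i\kappa|^{-2}=O(n).
\]
By Cauchy--Schwarz, the trace norm of $\mathsf C-\mathsf R_m$ is at most $\sum_p|\theta_p|/|a_p-i\kappa|=O(n\sqrt\kappa)$. So the matrix of normalized block traces of $\mathsf C$ is $I+O(\sqrt\kappa)$.

Draw $v\in\R^{n\times K}$ from $\gauss(0,\mathsf C)$ and let $Q=v(v^\top v)^{-1/2}$. Since $\|\mathsf C\|_\op\le1/\kappa$, the matrix $v^\top v/n$ concentrates, and $Q-v/\sqrt n=O(\sqrt\kappa)$ in $L^2$. As $\|\mathsf A_m\|_\op=O(1)$,
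\[
\E\,Q^\top\mathsf A_mQ\le\tfrac1n\Tr(\mathsf A_m\mathsf C)+O(\sqrt\kappa)\le K+O(\sqrt\kappa).
\]
By data processing, the relative entropy of the law of $Q$ with respect to the uniform law is at most
\[
\tfrac12\big(\Tr\mathsf C-nK-\log\det\mathsf C\big)=\tfrac12\sum_\mu\big(\Tr\Sigma_\mu^\circ-\log\det\Sigma_\mu\big)+O(n\sqrt\kappa),
\]
where we used the real part of \eqref{eq:logdet}. Use this law in the Gibbs variational principle for \eqref{eq:LR}. The main terms cancel, and $\log(d\mathbb P_1/d\mathbb P_0)\ge-O(n\sqrt\kappa)$. Since $\kappa$ is arbitrary, the proposition follows.\qed

\section{The convex student: Proof of Theorem \ref{thm:convex}}\label{app:convex}
Use the construction of sec.~\ref{app:cond} with $\tau'=\tau$. Take $T$ so large that $\epsilon_g(r_T)\le\eamp(\tau)+\varepsilon/2$. Put
\[
v_0=Y/\sqrt n,\qquad v_t=X^\top[d_{t-1}]/m\quad(1\le t\le T).
\]
The construction shows that $P_{\cV_T}W^*/\sqrt n\approx\sum_tv_tB_t$, with deterministic matrices $B_t$. By \eqref{eq:XF}, $Xv_t\approx[\theta_t]$, where $\alpha\theta_t$ equals $b_t$ plus a function of $(y,\theta_0,\dots,\theta_{t-1})$ for $t\ge1$. Hence $d_{t-1}$ is a square-integrable function of $(y,\theta_0,\dots,\theta_{t-1})$.

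Approximate this function in $L^2$ by a bounded function $\phi_t$ with bounded first and second derivatives in $\theta$. Define
\[
\tilde v_0=v_0,\qquad \tilde v_t=\tfrac1mX^\top\phi_t(y,X\tilde v_0,\dots,X\tilde v_{t-1}),
\]
with $\phi_t$ acting row by row. Since $\|X\|_\op=O(\sqrt m)$ with high probability,
\[
\|\tilde v_t-v_t\|_\F\le C\|\phi_t-d_{t-1}\|_{L^2}+C\,{\rm Lip}(\phi_t)\sum_{s<t}\|\tilde v_s-v_s\|_\F+o_{\mathbb P}(1).
\]
Choosing $\phi_T,\phi_{T-1},\dots,\phi_1$ in this order makes all these errors as small as we wish.

We now encode the iteration in one loss. Let $M=(T+1)K$, with blocks $w^{(0)},\dots,w^{(T)}$ and pre-activations $h_0,\dots,h_T$. For a small $\gamma>0$, take $\lambda=1$, $\sigma=\gamma^{T+1}$, $B=(I_K,0,\dots,0)$ and
\[
\ell(y,h)=-\sum_{t=1}^T\gamma^{2t-1}\,\phi_t\Big(y,h_0,\frac{h_1}{\gamma},\dots,\frac{h_{t-1}}{\gamma^{t-1}}\Big)^{\!\top}\tanh\Big(\frac{h_t}{\gamma^{t-1}}\Big).
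\]
In the $t$-th term, each derivative costs at most a factor $\gamma^{-(t-1)}$. So $\nabla_h^2\ell=O(\gamma)$, and $\nabla^2\cL\succeq\frac12I$ everywhere when $\gamma$ is small.

Let $w$ be the minimizer and put $\hat v_t=w^{(t)}/\gamma^t$. The terms of $\ell$ with index greater than $t$ contribute $O(\gamma^{t+1})$ to $\nabla_{h_t}\ell$. Stationarity therefore gives $\hat v_0=v_0+O(\gamma)$ and
\[
\hat v_t=\tfrac1mX^\top\Big(\phi_t(y,X\hat v_0,\dots,X\hat v_{t-1})\odot\tanh'(\gamma X\hat v_t)\Big)+O(\gamma),
\]
where $\odot$ is the entrywise product. Thus $\|\hat v_t\|_\F=O(1)$. Using $|1-\tanh'(s)|\le|s|$ and induction on $t$, we get $\hat v_t=\tilde v_t+O(\gamma)$.

Finally, let $\bar\varphi$ be the convolution of $\varphi$ with $\gauss(0,V_T)$, which is Lipschitz, and set
\[
f(h)=\bar\varphi\Big(\sum_t\gamma^{-t}B_t^\top h_t\Big).
\]
The predictor $x\mapsto f(w^\top x)$ can be made arbitrarily close in $L^2$ to $\bar\varphi((P_{\cV_T}W^*)^\top x/\sqrt n)$, whose error tends to $\epsilon_g(r_T)$.\qed

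\section{The large $K$ limit: Proof of Proposition \ref{prop:com}}\label{app:com}
\subsection{Stability of the non-specialized solution}
Let $P_\parallel$ be the projection on the vector $\mathbf 1\in\R^K$, and $P_\perp=I-P_\parallel$. By Lemma~\ref{lem:se}, fix $\Lambda$ with $\alpha\Gamma(\Lambda I)\preceq(\Lambda-1)I$. By permutation symmetry, $\Gamma(\Lambda P_\parallel+tP_\perp)$ is a combination of $P_\parallel$ and $P_\perp$. At $t=0$, symmetry also gives $P_\perp g=0$ and
\[
P_\perp(\Sigma_r-I)=\chi P_\perp,\qquad \chi=\E\Big[\frac{|P_\perp z|^2}{K-1}-1\,\Big|\,b,y\Big].
\]
By \eqref{eq:lin}, the coefficient of $P_\perp$ in $\Gamma$ is then $t\,\E\chi^2+o(t)$.

We show below that $\E\chi^2\le C/K^2$. For $\alpha\le c_0K^2$ and small $t$, it follows that
\[
\alpha\Gamma(\Lambda P_\parallel+tP_\perp)\preceq(\Lambda-1)P_\parallel+\tfrac t2P_\perp .
\]
So $r^*(\tau)\preceq\Lambda P_\parallel+tP_\perp$ for $\tau\le t/2$. Letting $t\to0$ gives
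\[
\eamp(0^+)\ge\tfrac12\E\Var(y|s),\qquad s=\mathbf 1^\top z/\sqrt K .
\]

Let $z_*$ be the median coordinate of $z$, and put $\Theta=s-\sqrt Kz_*$. Then $y=\sign(s-\Theta)$. The variable $\Theta$ is a function of $P_\perp z$, homogeneous of degree one, so it is independent of $s$. Since $\sqrt Kz_*$ converges in law to $\gauss(0,\pi/2)$, $\Theta$ converges in law to $\gauss(0,\pi/2-1)$. With an independent copy $\Theta'$,
\[
\tfrac12\E\Var(y|s)=\mathbb P\big(\sign(s-\Theta)\ne\sign(s-\Theta')\big)\longrightarrow\tfrac1\pi\arccos\tfrac2\pi .
\]

It remains to bound $\E\chi^2$. Put $\bar a=\frac1K\sum_l|z_l-z_*|$, and consider the vector field $v_l=|z_l-z_*|/(\sqrt K\bar a)$. Direct computation gives $v^\top\nabla\Theta=1$ and
\[
|{\rm div}\,v|\le\frac1{\sqrt K\bar a},\qquad
|z^\top v|\le\frac1{\bar a}\Big(\Big|\frac1{\sqrt K}\sum_lz_l|z_l|\Big|+\sqrt K|z_*|\cdot\frac1K\sum_l|z_l|\Big).
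\]
For large $K$ all factors have bounded moments of any fixed order. For $1/\bar a$ this follows from $\bar a\ge\frac1K\sum_j|z_{2j}-z_{2j-1}|$. So $\Upsilon=z^\top v-{\rm div}\,v$ satisfies $\E\Upsilon^2\le C$.

Gaussian integration by parts gives $\E\psi'(\Theta)=\E[\psi(\Theta)\Upsilon]$. Hence the density $p$ and distribution function $\mathsf F$ of $\Theta$ satisfy
\[
p(x)=\E\big[(\mathsf F(x)-\mathbf 1_{\Theta\le x})\Upsilon\big],\qquad p^2\le C\,\mathsf F(1-\mathsf F).
\]
Differentiating $\mathbb P(t\Theta\le x)$ at $t=1$ gives $\E[(|P_\perp z|^2-K+1)\mathbf 1_{\Theta\le x}]=-xp(x)$. Since $b$ is a noisy function of $s$, Jensen's inequality yields
\[
(K-1)^2\,\E\chi^2\le\E\,\frac{s^2p(s)^2}{\mathsf F(s)(1-\mathsf F(s))}\le C .
\]
This proves (a).

\subsection{A student with good global minima}
Take $M=K$, $\lambda=K^{-2}$, $\sigma=1$, $B=0$ and
\[
f(h)=\tanh\Big(K^2\sum_l\tanh(K^2h_l)\Big),\qquad \ell=\tfrac12(y-f)^2 .
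\]
All $|z_l|$ exceed $K^{-3/2}$ with probability $1-O(K^{-1/2})$, so $\cL(W^*/\sqrt n)=o_K(1)$ with high probability. Every global minimizer thus has training loss $o_K(1)$ and satisfies $\|w-w_0\|_\F\le K$.

The loss is bounded, and its empirical and population averages are $K^{O(1)}$-Lipschitz in $w$. Apply Hoeffding's inequality over a grid in this ball with mesh $K^{-O(1)}$ and $e^{O(nK\log K)}$ points. The generalization error of every global minimizer is then at most
\[
o_K(1)+C\sqrt{K\log K/\alpha}.
\]
This proves (b).\qed
\end{document}
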